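# Tight Threshold Bounds for Nonlinear Analog Error-Correcting Codes at All Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog error-correcting code detects or locates outliers larger than $\Delta$ in a real vector whose entries all carry noise of size at most $\delta$. Jiang et al. showed that a linear code of length $n$ and redundancy $r$ needs $\Delta/\delta\ge 2n/r$ to detect one outlier. We remove the assumption of linearity.

Consider systematic codes whose check symbols are arbitrary functions of the data, and whose ratio $\Delta/\delta$ is valid at every noise level, as is automatic for linear codes. We prove that every such code satisfies $\Delta/\delta\ge 2n/r$. Block checksums are therefore optimal among them when $r$ divides $n$.

The same bound gives the right order for many errors. If $r\ge 20m\log_2(en/m)$, some such code, with discontinuous checks, detects $m$ outliers or corrects $\lfloor m/2\rfloor$ with $\Delta/\delta\le 12n/r+8$. Constant rate, a constant fraction of outliers and a constant threshold can thus be achieved together, whereas linear codes then need a threshold of $\Omega(\sqrt n)$.

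At a single known noise level, we show that continuous checks improve the detection threshold by at most a logarithmic factor. We also show that modular checksums need $(2n\delta/\Delta)(\log_2\Delta-O(1))$ bits, which is tight when $\Delta/(2\delta)$ is an integer dividing $n$.

## I. Introduction

Analog and low-precision hardware returns every output with a small error, and occasionally returns an output that is grossly wrong. Roth's analog error-correcting codes (Analog ECCs) [1] separate these two events. A codeword $\boldsymbol c\in\mathcal C\subseteq\mathbb R^n$ is observed as

$$\boldsymbol y=\boldsymbol c+\boldsymbol\varepsilon+\boldsymbol e,\tag{1}$$

where $\|\boldsymbol\varepsilon\|_\infty\le\delta$ and $\boldsymbol e$ is sparse. The decoder must react to the entries of $\boldsymbol e$ that exceed $\Delta$.

Write $|\boldsymbol d|_{(0)}\ge|\boldsymbol d|_{(1)}\ge\cdots$ for the ordered absolute values of the entries of $\boldsymbol d$. For any set $\mathcal C\subseteq\mathbb R^n$ and $1\le m<n$, define the height and the threshold by

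$$\mathsf h_m(\mathcal C)=\sup_{\boldsymbol c\ne\boldsymbol c'\in\mathcal C}\frac{|\boldsymbol c-\boldsymbol c'|_{(0)}}{|\boldsymbol c-\boldsymbol c'|_{(m)}},\qquad \Gamma_m(\mathcal C)=2\mathsf h_m(\mathcal C)+2,$$

where a zero denominator gives $+\infty$. For linear codes these are Roth's definitions. For any code, $\Gamma_{2\tau+\sigma}(\mathcal C)$ is the least ratio $\Delta/\delta$ that allows $\tau$ errors to be corrected and $\sigma$ more to be detected at every noise level (Lemma 2).

Single-error detection is understood for linear $[n,k]$ codes. With $r=n-k$, Roth's block checksums achieve $\Gamma_1\le2\lceil n/r\rceil$ [1]. Jiang et al. [2] proved $\Gamma_1\ge2n/r$ by hyperplane separation and a trace estimate, and Li et al. raised this to $2\lceil n/r\rceil$ (see the account in [3]). For linear codes that handle more errors, see [3]–[5].

The authors of [2] interpret their bound as showing that partitioned algorithm-based fault tolerance (ABFT) [6] is optimal. Their proof, however, applies only to codes with a real parity-check matrix. It does not cover sum-of-squares checks [7], learned codes [8] or modular checksums [9]. To include nonlinear checks, call

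$$\mathcal C_f=\{(\boldsymbol x,f(\boldsymbol x)):\boldsymbol x\in\mathbb R^k\}$$

a *systematic $[n,k]$ code*, where $f:\mathbb R^k\to\mathbb R^r$ is any function. Every linear code has this form after a permutation of coordinates. We consider two problems.

**Problem A: How small can $\Gamma_m(\mathcal C_f)$ be when $f$ is arbitrary?**

**Problem B: If the code has to work at only one known noise level, can continuous or modular checks detect an error better than block checksums?**

For Problem A, Theorems 4 and 5 give

$$\frac{2n}{r}\ \le\ \inf_f\Gamma_m(\mathcal C_f)\ \le\ \frac{12n}{r}+8 .$$

The lower bound holds for all parameters, and it is attained for $m=1$ when $r\mid n$. The upper bound holds when $r\ge20m\log_2(en/m)$. In that range, correcting many errors costs only a constant factor more than detecting one. This is false for linear codes (Corollary 6).

For Problem B, Theorem 7 shows that continuous checks with $r\le k$ need $\Delta/\delta\ge (k/r)/\ln(36k/r)$. We do not know whether the logarithm can be removed. Theorem 8 gives the bound for modular checksums.

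Section II gives the background. Sections III and IV treat Problems A and B, and Section V concludes.

## II. Preliminaries

### A. Notations and Mathematical Definitions

| Notation | Description |
|---|---|
| $n,\ k,\ r$ | Length, number of data symbols and redundancy; $n=k+r$ and $k,r\ge1$ |
| $\boldsymbol u_i$ | The $i$-th standard unit vector, indexed from $0$ |
| $\mathrm{Supp}_\Delta(\boldsymbol e)$ | The set of indices $j$ with $\lvert e_j\rvert>\Delta$ |
| $\mathrm{vol}$ | Lebesgue measure |
| $V_A(t)$ | The volume of the open set $A+(-t,t)^N$, for $A\subseteq\mathbb R^N$ |

Section IV uses a version of Gromov's waist inequality [10] for normed spaces, proved by Klartag [11] and in sharper form by Akopyan and Karasev [12]. We need only the following consequence for the cube.

**Theorem 1** ([11], [12]). *Let $r\le k$, let $f:[-1,1]^k\to\mathbb R^r$ be continuous, and let $0<t<1$. Then some $\boldsymbol y\in\mathbb R^r$ satisfies*

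$$\mathrm{vol}\big(f^{-1}(\boldsymbol y)+[-t,t]^k\big)\ge(t/3)^r\,2^k .$$

### B. Analog Error-Correcting Codes

A decoder $\mathcal D$ returns either a set of positions or the symbol "e". Following [1], it is a *$(\tau,\sigma)$ decoder at $(\delta,\Delta)$* if the following hold whenever $\boldsymbol e$ in (1) has weight at most $\tau+\sigma$.

(D1) If $\boldsymbol e$ has weight at most $\tau$, then $\mathcal D(\boldsymbol y)\ne$ "e" and $\mathcal D(\boldsymbol y)\subseteq\mathrm{Supp}_0(\boldsymbol e)$.

(D2) If $\mathcal D(\boldsymbol y)\ne$ "e", then $\mathrm{Supp}_\Delta(\boldsymbol e)\subseteq\mathcal D(\boldsymbol y)$.

Say that a nonempty set $\mathcal C$ has *property $P_m(\delta,\Delta)$* if, for all $\boldsymbol c,\boldsymbol c'\in\mathcal C$,

$$|\mathrm{Supp}_{2\delta}(\boldsymbol c-\boldsymbol c')|\le m\quad\Longrightarrow\quad\|\boldsymbol c-\boldsymbol c'\|_\infty\le\Delta-2\delta .$$

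Taking $\boldsymbol c=\boldsymbol c'$ shows that this forces $\Delta\ge2\delta$. Roth's characterization [1, Theorem 1] does not depend on linearity, as we now check.

**Lemma 2.** *Let $1\le m=2\tau+\sigma<n$. A set $\mathcal C\subseteq\mathbb R^n$ with at least two points has a $(\tau,\sigma)$ decoder at $(\delta,\Delta)$ if and only if it has property $P_m(\delta,\Delta)$. It has such a decoder at $(\delta,\Gamma\delta)$ for every $\delta>0$ if and only if $\Gamma\ge\Gamma_m(\mathcal C)$.*

*Proof.* Suppose that a decoder exists and that $\boldsymbol d=\boldsymbol c-\boldsymbol c'$ satisfies $|\mathrm{Supp}_{2\delta}(\boldsymbol d)|\le m$. Choose $i$ with $|d_i|=\|\boldsymbol d\|_\infty$. Split $\mathrm{Supp}_{2\delta}(\boldsymbol d)\cup\{i\}$ into disjoint sets $T'\ni i$ and $T$, of sizes at most $\tau+\sigma$ and $\tau$.

There is a vector $\boldsymbol w$ with $\|\boldsymbol w\|_\infty\le2\delta$ such that $\boldsymbol d+\boldsymbol w$ is supported on $T'\cup T$ and $|d_i+w_i|=|d_i|+2\delta$. Write $\boldsymbol d+\boldsymbol w=\boldsymbol e'-\boldsymbol e$, with supports in $T'$ and $T$ respectively. Then

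$$\boldsymbol y:=\boldsymbol c+\boldsymbol w/2+\boldsymbol e=\boldsymbol c'-\boldsymbol w/2+\boldsymbol e' .$$

By (D1), $\mathcal D(\boldsymbol y)$ is a subset of $T$. By (D2), $|d_i|+2\delta=|e'_i|\le\Delta$.

Conversely, assume $P_m(\delta,\Delta)$. Let $\mathcal D(\boldsymbol y)$ be the intersection of the sets $\mathrm{Supp}_0(\boldsymbol e)$ over all representations (1) of weight at most $\tau$, or "e" if there is none. Then (D1) holds. If (D2) failed, two representations of total weight at most $m$ would have $e_i=0$ and $|e'_i|>\Delta$ for some $i$. Their codewords would violate $P_m(\delta,\Delta)$.

Finally, $P_m(\delta,\Gamma\delta)$ holds for all $\delta>0$ exactly when every difference $\boldsymbol d$ of codewords satisfies $|\boldsymbol d|_{(0)}\le(\Gamma/2-1)|\boldsymbol d|_{(m)}$. ∎

## III. The Solution of Problem A

### A. Geometric Insights

The proof in [2] works with a zonotope in the syndrome space. A general code has no syndrome space, so we work instead with the tube $\mathcal C+(-t,t)^n$ of noisy codewords.

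If the code detects one error with ratio $\Gamma$, every line parallel to an axis meets this tube in a set of diameter at most $\Gamma t$. Increasing $t$ by $dt$ lengthens each such section by at least $2\,dt$. Each of the $n$ directions therefore adds at least $2\,dt/(\Gamma t)$ to the logarithm of the volume, and the volume grows at least as fast as $t^{2n/\Gamma}$.

On the other hand, a code that carries $k$ real numbers has tube volume at least a constant times $t^r$ as $t\to0$. Comparing the two exponents takes the place of the trace estimate in [2].

### B. Proof of the Lower Bound

**Lemma 3.** *Let $A\subseteq\mathbb R^N$ be nonempty and bounded.*

*(i) If $A$ has property $P_1(\delta,\Gamma\delta)$ and $0<\theta<1$, then*

$$V_A(\delta)\ge \exp\!\big(2(1-\theta)N/\Gamma\big)\,V_A(\theta\delta).$$

*(ii) If $R\ge1$ and $A$ has property $P_1(t,\Gamma t)$ for all $t\in[\delta/R,\delta]$, then*

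$$V_A(\delta)\ge R^{2N/\Gamma}\,V_A(\delta/R).$$

*Proof.* For $0\le i\le N$, define the open set

$$U_i=A+(-\delta,\delta)^i\times(-\theta\delta,\theta\delta)^{N-i}.$$

With $w=(1-\theta)\delta$, we have $U_{i+1}=U_i+[-w,w]\boldsymbol u_i$.

Let $S\subseteq\mathbb R$ be a nonempty section of $U_i$ along a line parallel to $\boldsymbol u_i$. Two points of this section come from points of $A$ that differ by at most $2\delta$ in every coordinate other than $i$. By $P_1$, those points of $A$ differ by at most $(\Gamma-2)\delta$ in coordinate $i$. Hence

$$\mathrm{vol}(S)\le(\Gamma-2+2\theta)\delta=\Gamma\delta-2w .$$

The corresponding section of $U_{i+1}$ contains the three disjoint sets $S$, $(\inf S-w,\inf S)$ and $(\sup S,\sup S+w)$. Its measure is therefore at least

$$\mathrm{vol}(S)+2w\ \ge\ \frac{\Gamma\delta}{\Gamma\delta-2w}\,\mathrm{vol}(S)\ \ge\ \exp\!\big(2(1-\theta)/\Gamma\big)\,\mathrm{vol}(S).$$

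Integrating over the lines and multiplying over $i=0,\dots,N-1$ proves (i).

Part (ii) is trivial for $R=1$. Otherwise, apply (i) $J$ times with $\theta=R^{-1/J}$, and use $J(1-R^{-1/J})\to\ln R$ as $J\to\infty$. ∎

**Theorem 4.** *For every function $f:\mathbb R^k\to\mathbb R^r$,*

$$\Gamma_1(\mathcal C_f)\ge\frac{2n}{r},\qquad\text{equivalently}\qquad \mathsf h_1(\mathcal C_f)\ge\frac{k}{n-k}.$$

*The bound is attained when $r\mid n$.*

*Proof.* We may assume that $\Gamma=\Gamma_1(\mathcal C_f)$ is finite.

**Part 1: A bounded piece of the code.** The projections of the sets $\mathcal C_f\cap[-M,M]^n$, $M=1,2,\dots$, onto the data coordinates cover $\mathbb R^k$. So one of these sets, say $A$, has a projection $X$ of outer measure $v>0$.

**Part 2: A lower bound on the volume.** The open set $X+(-t,t)^k$ has measure at least $v$. Above each of its points, the tube $A+(-t,t)^n$ contains an $r$-dimensional open cube of side $2t$. Thus $V_A(t)\ge v(2t)^r$.

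**Part 3: Comparison of the exponents.** By Lemma 2, $A$ has property $P_1(t,\Gamma t)$ for all $t>0$. For $0<t<1$, Lemma 3(ii) gives

$$v(2t)^r\le V_A(t)\le t^{2n/\Gamma}\,V_A(1).$$

Letting $t\to0$ yields $r\ge2n/\Gamma$.

**Part 4: Tightness.** As in [1], [2], split the coordinates into $r$ blocks of size $n/r$ and require each block to sum to zero. The largest entry of a codeword is then minus the sum of $k/r$ other entries, so $\mathsf h_1\le k/r$. ∎

Since $\Gamma_m\ge\Gamma_1$, the lower bound holds for every $m$.

### C. A Matching Construction for Many Errors

The construction combines three classical ideas: covering by random translates [13], binning with side information [14], and storing coded digits at geometrically spaced magnitudes [15].

**Theorem 5.** *If $1\le m<n$ and $r\ge20m\log_2(en/m)$, there is a function $f:\mathbb R^k\to\mathbb R^r$ with*

$$\Gamma_m(\mathcal C_f)\le\frac{12n}{r}+8 .$$

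*Proof.* Put $L=\lceil2k/r\rceil+2$ and $B=m\log_2(en/m)$. Then $3\le L\le2n$, and

$$\sum_{j\le m}\binom nj\le2^B,\qquad en\le2^B,\qquad 3^m\le2^{1.1B}.$$

**Part 1: Shifted grids with gaps.** Say that a shift $\boldsymbol a\in\{0,\dots,L-1\}^k$ *fits* $\boldsymbol x\in\mathbb R^k$ if

$$x_j+a_j\in[0,L-1)+L\mathbb Z\quad\text{for all }j .$$

This depends only on $\lfloor\boldsymbol x\rfloor\bmod L$, which takes $L^k$ values. A uniformly random shift fits a given $\boldsymbol x$ with probability

$$(1-1/L)^k\ge e^{-k/(L-1)}\ge e^{-r/2}.$$

By the union bound, some list of $\lfloor e^{r/2}k\ln L\rfloor+1$ shifts contains a fitting shift for every $\boldsymbol x$. Put $(1,\dots,1)$ at the front of the list. Its length is now at most

$$e^{r/2}(k\ln L+2)\le e^{r/2}(en)^2\le2^{0.73r+2B}.$$

**Part 2: A label for one scale.** Color $\mathbb Z_4^k$ greedily so that distinct words at Hamming distance at most $m$ receive different colors. This uses at most $3^m2^B\le2^{2.1B}$ colors.

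Given $\boldsymbol x$, let $\boldsymbol a$ be the first shift in the list that fits it, and let $\boldsymbol z=\lfloor(\boldsymbol x+\boldsymbol a)/L\rfloor$. The label $s(\boldsymbol x)$ consists of $\boldsymbol a$ and the color of $\boldsymbol z\bmod4$. There are at most $2^{0.73r+4.1B}$ labels. Because of the first shift, $s(\boldsymbol x)=s(\boldsymbol0)$ whenever $\|\boldsymbol x\|_\infty<1$.

We claim that

$$s(\boldsymbol x)=s(\boldsymbol x'),\quad|\mathrm{Supp}_1(\boldsymbol x-\boldsymbol x')|\le m,\quad\|\boldsymbol x-\boldsymbol x'\|_\infty<3L\quad\Longrightarrow\quad\|\boldsymbol x-\boldsymbol x'\|_\infty<L.\tag{2}$$

Indeed, the same shift fits both vectors. Points in different intervals of $[0,L-1)+L\mathbb Z$ are more than $1$ apart, so $\boldsymbol z$ and $\boldsymbol z'$ differ in at most $m$ positions. Their colors agree, so $\boldsymbol z\equiv\boldsymbol z'\pmod4$. The third hypothesis gives $\|\boldsymbol z-\boldsymbol z'\|_\infty\le3$. Hence $\boldsymbol z=\boldsymbol z'$, which proves (2).

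**Part 3: Combining the scales.** By the Gilbert bound, there is a binary code of length $r$ and minimum distance at least $m+1$ with at least $2^{r-B}$ words. Since $r\ge20B$, we have $0.73r+4.1B\le r-B$. We can therefore assign distinct words $E(s)\in\{0,1\}^r$ of this code to the labels. After translating the code, we may assume $E(s(\boldsymbol0))=\boldsymbol0$. Define

$$f(\boldsymbol x)=3\sum_{l\in\mathbb Z}3^{-l}\,E\big(s(3^l\boldsymbol x)\big).$$

The terms vanish for all sufficiently negative $l$, so the sum converges.

Suppose that $l_0$ is the least level $l$ with $s(3^l\boldsymbol x)\ne s(3^l\boldsymbol x')$. The later levels contribute at most $\frac32\,3^{-l_0}$ to each entry of $f(\boldsymbol x)-f(\boldsymbol x')$. So at least $m+1$ entries of this difference have absolute value at least $\frac32\,3^{-l_0}$, and none exceeds $\frac92\,3^{-l_0}$.

**Part 4: The height.** Let $\boldsymbol d=(\boldsymbol x-\boldsymbol x',f(\boldsymbol x)-f(\boldsymbol x'))$, and let $l$ be any integer with $|\boldsymbol d|_{(m)}\le3^{-l}$. By Part 3, the labels agree at all levels $j\le l$, and $\|f(\boldsymbol x)-f(\boldsymbol x')\|_\infty\le\frac32\,3^{-l}$.

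The inequality $\|3^j(\boldsymbol x-\boldsymbol x')\|_\infty<L$ holds for all sufficiently negative $j$. By (2), it passes from $j-1$ to $j$ as long as $j\le l$. Therefore

$$\|\boldsymbol d\|_\infty\le L\,3^{-l}.$$

If $|\boldsymbol d|_{(m)}=0$, this holds for every $l$, so $\boldsymbol d=\boldsymbol0$. Otherwise, the largest admissible $l$ gives $\|\boldsymbol d\|_\infty\le3L\,|\boldsymbol d|_{(m)}$. Hence

$$\Gamma_m(\mathcal C_f)\le6L+2\le\frac{12k}{r}+20=\frac{12n}{r}+8.\qquad∎$$

**Corollary 6.** *Fix $\kappa,\mu\in(0,1)$ with $20\mu\log_2(e/\mu)\le1-\kappa$. Let $k=\lfloor\kappa n\rfloor$ and $m=\lfloor\mu n\rfloor$, with $n$ large. Some systematic $[n,k]$ code has $\Gamma_m\le12/(1-\kappa)+8$, while every linear $[n,k]$ code has $\Gamma_m\ge2\sqrt{mk/r}=\Omega(\sqrt n)$.*

*Proof.* The first claim follows from Theorem 5. The second follows from a standard projection argument. The orthogonal projection onto a linear $[n,k]$ code has trace $k$, so it has a diagonal entry $p\ge k/n$, say in position $i$. Its $i$-th column is a codeword $\boldsymbol c$ with $c_i=p$ and $\sum_{j\ne i}c_j^2=p(1-p)$. Thus

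$$m\,|\boldsymbol c|_{(m)}^2\le p(1-p)\le p^2r/k ,$$

and so $\mathsf h_m\ge\sqrt{mk/r}$. ∎

## IV. The Bounds for Problem B

At a single noise level, some restriction on $f$ is necessary. Number the cubes of a grid of side $2\delta$ in $\mathbb R^k$ by distinct integers, and let $g(\boldsymbol x)$ be $3\delta$ times the number of the cube containing $\boldsymbol x$. For every $k$, the two checks $f=(g,g)$ give property $P_1(\delta,4\delta)$. Continuity rules out any gain of this size.

### A. Continuous Checks

**Theorem 7.** *Let $r\le k$ and $R\ge1$, and let $f:\mathbb R^k\to\mathbb R^r$ be continuous. Suppose that $\mathcal C_f$ has a $(0,1)$ decoder at $(t,\Gamma t)$ for every $t\in[\delta/R,\delta]$. Then*

$$\Gamma\ \ge\ \frac kr\cdot\frac{1+2\ln R}{\ln(36\,\Gamma R)}.\tag{3}$$

*In particular, a single noise level ($R=1$) forces $\Gamma\ge(k/r)/\ln(36k/r)$, and a range $R=k/r$ forces $\Gamma\ge k/(4r)$.*

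*Proof.* **Part 1: A large fiber.** Let $M=3\Gamma\delta$. Apply Theorem 1 to $\boldsymbol x\mapsto f(M\boldsymbol x)$ with $t=1/(12\Gamma R)$. We obtain a set $A\subseteq[-M,M]^k$ on which $f$ is constant. Since $Mt=\delta/(4R)<\delta/(3R)$, it satisfies

$$V_A\big(\delta/(3R)\big)\ge(36\,\Gamma R)^{-r}(2M)^k .$$

**Part 2: Growth of its tube.** All points of $A$ have the same check symbols. By Lemma 2, $A$ therefore has property $P_1$, with ratio $\Gamma$, at every noise level in $[\delta/R,\delta]$. Lemma 3(ii), followed by Lemma 3(i) at level $\delta/R$ with $\theta=1/3$, gives

$$V_A(\delta)\ge R^{2k/\Gamma}\exp\!\Big(\frac{4k}{3\Gamma}\Big)\,V_A\big(\delta/(3R)\big).$$

**Part 3: The available room.** Since $A\subseteq[-M,M]^k$,

$$V_A(\delta)\le(2M+2\delta)^k\le(2M)^k\exp\!\Big(\frac{k}{3\Gamma}\Big).$$

Together, the three estimates give $(k/\Gamma)(1+2\ln R)\le r\ln(36\,\Gamma R)$, which is (3).

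Both special cases are immediate if $\Gamma\ge k/r$. Otherwise, replace $\Gamma$ by $k/r$ inside the logarithm in (3). For $R=k/r$, also use $\ln36<4$. ∎

### B. Modular Checksums

A modular checksum assigns to $\boldsymbol c\in\mathbb Z^n$ the syndrome $\sum_jc_jg_j$, where $g_0,\dots,g_{n-1}$ lie in a finite abelian group $G$. It uses $\log_2|G|$ bits. Its kernel is closed under integer linear combinations, so it is compatible with integer vector–matrix multiplication [9].

Such a checksum cannot detect outliers of every magnitude. We ask only that it detect those with magnitude in $(\Delta,2\Delta]$.

**Theorem 8.** *Let $\delta,\Delta$ be positive integers. Suppose that, for every $i$ and every integer $\lambda\in(\Delta,2\Delta]$, the element $\lambda g_i$ is not the syndrome of an integer vector with entries in $[-2\delta,2\delta]$. Then*

$$|G|\ge\Big(\frac{\Delta}{2e}\Big)^{2n\delta/\Delta}.$$

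*If $\Delta/(2\delta)$ is an integer dividing $n$, block checksums satisfy the hypothesis with $|G|=(4\Delta)^{2n\delta/\Delta}$.*

*Proof.* Form a list of $N=2n\delta$ elements in which each $g_j$ is entered $2\delta$ times. For a set $S$ of positions in the list, let $\Sigma(S)\subseteq G$ be its set of subset sums. For a position $p\notin S$ holding the element $g$, let $a(S,p)$ be the largest integer $a\in[0,2\Delta-1]$ with $ag\in\Sigma(S)-\Sigma(S)$.

**Part 1: Superadditivity.** For $a=a(S,p)$, the element $(a+1)g$ is the syndrome of a vector with entries in $[-2\delta,2\delta]$. The hypothesis therefore gives $a(S,p)\le\Delta-1$. The sum of two such values still lies in $[0,2\Delta-1]$. So for disjoint sets $S,S'$ not containing $p$,

$$a(S\cup S',p)\ge a(S,p)+a(S',p).\tag{4}$$

In particular, $a(\emptyset,p)=0$.

**Part 2: Growth.** Let $a=a(S,p)$ and $x\in\Sigma(S)$. By the maximality of $a$, we have $x+(a+1)g\notin\Sigma(S)$. Consider the first of $x+g,\dots,x+(a+1)g$ that lies outside $\Sigma(S)$. It belongs to $\Sigma(S\cup\{p\})$, and each element arises in this way from at most $a+1$ choices of $x$. Hence

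$$\ln\frac{|\Sigma(S\cup\{p\})|}{|\Sigma(S)|}\ge\ln\Big(1+\frac1{a+1}\Big)\ge\frac1{a+2}.\tag{5}$$

**Part 3: A random order.** Order the positions uniformly at random. Let $S$ consist of the first $s$ positions, and let $p$ be the next one. For $s\ge1$ and given $p$, the other positions contain $\lfloor(N-1)/s\rfloor\ge(N-s)/s$ disjoint blocks, each distributed as $S$. By (4),

$$\mathbb E\,a(S,p)\le\frac{(\Delta-1)s}{N-s},$$

and this also holds for $s=0$. Summing (5) over $s$ and applying Jensen's inequality gives

$$\ln|G|\ge\sum_{s=0}^{N-1}\frac{1-s/N}{2+\Delta s/N}\ge N\int_0^1\frac{1-x}{2+\Delta x}\,dx\ge\frac N\Delta\Big(\ln\frac\Delta2-1\Big).$$

**Part 4: Tightness.** Take sums modulo $4\Delta$ over blocks of size $\Delta/(2\delta)$. A vector with entries in $[-2\delta,2\delta]$ has all block sums in $[-\Delta,\Delta]$. None of these is congruent to an integer in $(\Delta,2\Delta]$. ∎

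### C. Discussion

**On the constants.** The gap between Theorems 4 and 5 narrows if codes need not be systematic and their size is measured by dimension. Lemma 3(ii) shows that a bounded set in $\mathbb R^n$ with $\mathsf h_m\le h$ has upper Minkowski dimension at most $n-n/(h+1)$.

For the other direction, let $h>1$ and $\rho=(h-1)/(2h)$. Take all sums $\sum_{l\ge0}\rho^l\boldsymbol b_l$, where the $\boldsymbol b_l$ range over a binary code of length $n$, distance at least $m+1$ and size $K\ge2^{n-B}$, with $B$ as in Theorem 5. Looking at the first level where two sums differ gives $\mathsf h_m\le1/(1-2\rho)=h$. This self-similar set has dimension

$$\frac{\log K}{\log(1/\rho)}\ge n-\frac{n}{(h-1)\ln2}-B .$$

When $h\to\infty$ and $B=o(n/h)$, the least codimension is therefore determined within a factor $1/\ln2+o(1)\approx1.44$.

**Connection to ABFT.** Theorem 4 extends the optimality claim of [2] for single-error detection to all check functions, provided that the threshold scales with the noise level. Theorem 7 covers continuous checks tuned to one noise level, including quadratic and learned ones. Its proof compares only data vectors with identical checks, so it applies even when the checks are read without error.

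Theorem 5 is an existence result. Its checks are discontinuous and cannot be produced by appending columns to a matrix. It shows that the larger thresholds in Corollary 6 are a cost of linearity rather than of the noise model.

**Further discussion.** We conjecture that the logarithm in Theorem 7 can be removed for $R=1$. This is true for $r=1$, where $\Delta/\delta\ge2k$.

To see this, suppose $\Delta<2k\delta$ and put $b=2\delta(k-1)>\Delta-2\delta$. By Lemma 2, the difference $f(\boldsymbol x+b\boldsymbol u_i+\boldsymbol q)-f(\boldsymbol x)$ never vanishes when $q_i=0$ and $\|\boldsymbol q\|_\infty\le2\delta$. By continuity it has a constant sign $\eta_i$. Each of the $k$ steps $\eta_ib\boldsymbol u_i-2\delta\sum_{j\ne i}\eta_j\boldsymbol u_j$ then strictly increases $f$. But these steps sum to zero, a contradiction.

When $r\nmid n$, the optimal value of $\Gamma_1$ among systematic codes lies between $2n/r$ and $2\lceil n/r\rceil$. Its exact value remains open.

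## V. Conclusion

The bound $\Gamma_1\ge2n/r$ holds for every systematic analog code, with no regularity assumption on its checks. When $r\ge20m\log_2(en/m)$, it also determines the optimal value of $\Gamma_m$ up to a constant factor, and linear codes can miss this optimum by a factor of order $\sqrt n$. At a single noise level, the detection bound holds up to a logarithm for continuous checks and has a tight counterpart for modular checksums.
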